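# Bad Local Minima from a Generic Twist

Claude

*Autonomous unpublished manuscript*

## Abstract

Twisted subspace clustering asks for the segmentation of $n$ points on a union of subspaces of $\mathbb R^d$ when each point is seen through its own $p$ linear measurements. Wipf, Dong and Xin proposed a marginal likelihood for this task and stated that, as its noise parameter vanishes, it has no bad local minima if the subspaces are lines. How far can such a guarantee extend? We consider noiseless generic data from subspaces of dimension below $p$. We count *wells*, which hold local minima behind barriers that diverge in this limit.

When $d\ge 2p-1$, a large random sample has bad wells exactly when the data have rank at least two. In particular, the stated guarantee already fails for two lines. For one subspace of dimension $r$ with $2\le r<p<d$, we determine the order of the number of bad wells in a random sample: it is $n^{(p-1)(d-p)}$. If also $d\ge2p-1$, bad wells occur in almost every instance with $n\ge d/(p-1)+3p^2$.

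## 1 Introduction

Principal component analysis is the standard example of a non-convex problem that local search can solve. Much work on low-rank estimation asks how much of this behavior survives when the data are only partly observed. Marginal likelihoods are attractive candidates, because integrating out the latent points can remove local minima that a direct rank penalty would retain. Here we locate the limit of this effect for subspace clustering.

### 1.1 Problem Description

Let $x_1,\dots,x_n$ lie on distinct subspaces $\mathcal S_1,\dots,\mathcal S_m\subset\mathbb R^d$ of dimensions $d_k$, and write $X=[x_1,\dots,x_n]$. We observe $y_j=A_jx_j$, where each *twist* $A_j\in\mathbb R^{p\times d}$ is known. Throughout, $1\le d_k<p\le d$.

Wipf, Dong and Xin (2016) estimate positive semidefinite matrices $\Gamma_1,\dots,\Gamma_m$ and weights $W=(w_{ij})\ge0$ by minimizing

$$
\mathcal L_\lambda=\sum_j \Big(y_j^\top(\Sigma_j+\lambda I)^{-1}y_j+\log|\Sigma_j+\lambda I|\Big),
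\qquad \Sigma_j=\sum_i w_{ij}A_j\Gamma_iA_j^\top. \tag{1}
$$

They call a solution *subspace optimal* if the $\Gamma_i$ span the true subspaces and each point puts weight only on its own subspace.

### 1.2 Existing Guarantees

Xin and Wipf (2015) showed that for one line, (1) has no bad local minima as $\lambda\to0$, provided $p>1$ and the twists have no common null vector. Theorem 1 of Wipf et al. (2016) asserts the same for any number of lines, with the null-space condition imposed within each cluster. They leave $d_k>1$ open, giving instead a non-increasing path to the truth from certain starting points. More recently, Wang et al. (2026) established a benign landscape for a heteroscedastic PCA objective, but with fully observed data.

Negative results are known for neighboring models. Gaussian mixture likelihoods have spurious maximizers in which a component collapses onto a few observations (Day, 1969), and they can have bad population maxima (Jin et al., 2016). Hoşten and Sullivant (2007) exhibit multiple maxima for a bivariate Gaussian with missing entries under misspecification. Yalçın et al. (2021) construct matrix completion instances with exponentially many spurious factorized solutions.

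Our minima are related to Day's, since a few exactly fitted points hold them in place. However, they occur even with a single component, which must also explain every other point. We know of no earlier generic counterexample for (1), or count of its minima.

### 1.3 Overview of Contributions

Section 2 defines wells, and Section 3 relates them to local minima and to the EM algorithm. Section 4 states the main results, and Section 5 gives an example. Proofs are in the Appendix. We show the following.

- For one subspace of dimension at least two and $d\ge2p-1$, almost every instance has bad wells once $n\ge d/(p-1)+3p^2$.
- For one subspace of dimension at least two and any $p<d$, a random sample has order $n^{(p-1)(d-p)}$ bad wells. We prove matching upper and lower bounds.
- For several subspaces, including lines, large random samples have bad wells if $m\ge3$ and $p<d$, or if $m=2$ and $d\ge2p-1$. This disproves Theorem 1 of Wipf et al. (2016).

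## 2 Model Description

The subspaces and true labels are fixed and arbitrary. *Almost every instance* refers to Lebesgue measure on the pairs $(A_j,x_j)$, with $x_j$ ranging over its own subspace. In a *random sample* these pairs are independent, and within each cluster they share an everywhere positive density. Each cluster receives at least a fixed fraction of the points as $n\to\infty$. Gaussian twists with Gaussian points are an example.

Since the weights absorb scale, we work on

$$
\mathcal P=\{\theta=(\{\Gamma_i\},W):\ \Gamma_i\succeq0,\ \operatorname{tr}\Gamma_i=1,\ W\ge0\}.
$$

Local minimizers in $\mathcal P$ are also local minimizers without this normalization. For a vector of ranks $\rho$, define the *stratum*

$$
\mathcal P_\rho=\{\theta\in\mathcal P:\ y_j\in\operatorname{span}[\Sigma_j]\text{ and }\operatorname{rank}\Sigma_j=\rho_j\text{ for all }j\}.
$$

At each point of this stratum, as $\lambda\to0$,

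$$
G_\lambda:=\mathcal L_\lambda-\sum_j(p-\rho_j)\log\lambda\ \longrightarrow\
\mathcal L_0:=\sum_j \big(y_j^\top\Sigma_j^\dagger y_j+\log\operatorname{pdet}\Sigma_j\big). \tag{2}
$$

Here $\operatorname{pdet}$ is the product of the nonzero eigenvalues. The function $\mathcal L_0$ is continuous on each stratum.

**Definition.** A *well* is a connected component of a stratum on which $\mathcal L_0$ has compact sublevel sets. It is *bad* if, throughout the well, no $\operatorname{span}[\Gamma_i]$ is contained in a true subspace.

Thus a bad well recovers none of the subspaces.

## 3 Algorithmic Consequences

Every well produces local minima of the original cost, behind barriers of any prescribed height.

**Lemma 1.** *Let $C$ be a well, $\theta_0\in C$, $\beta>0$, and let $O'\supset C$ be open in $\mathcal P$. There is an open set $O\ni\theta_0$, with compact closure in $O'$, such that for all small $\lambda>0$,*

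$$
\mathcal L_\lambda>\mathcal L_\lambda(\theta_0)+\beta\quad\text{on }\partial O.
$$

*The minimizers of $\mathcal L_\lambda$ over $\overline O$ are therefore local minimizers of (1). All their accumulation points as $\lambda\to0$ minimize $\mathcal L_0$ over $C$.*

For a bad well, we may take $O'$ to be the open set where no $\operatorname{span}[\Gamma_i]$ lies in a true subspace. Every path from $\theta_0$ to a subspace optimal solution must then climb by more than $\beta$. So the non-increasing paths of Wipf et al. cannot be extended to arbitrary starting points.

Their EM algorithm minimizes the usual EM bound first over $\{\Gamma_i\}$ and then over $W$. Its steps cannot jump the barrier.

**Corollary 1.** *In the setting of Lemma 1, start EM with positive definite $\Gamma_i$ and positive weights, at a point of $O$ with cost below $\mathcal L_\lambda(\theta_0)+\beta$. Then all its normalized iterates remain in $O$.*

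## 4 Cost Function Analysis

We begin with a single subspace, where there are no labels to get wrong.

**Theorem 1.** *Let $m=1$, $2\le d_1<p$ and $d\ge2p-1$. Put $q=\lfloor(d-p)/(p-1)\rfloor$. If $n\ge q+3p^2$, then almost every instance has at least $\binom nq$ bad wells.*

Writing $r=d_1$, the parameter count for identifying the subspace requires $n(p-r)\ge r(d-r)$. For fixed $p$ and large $d$, Theorem 1 covers every such sample size. It also applies to every law of the data that has a density, however well conditioned the twists are.

The next result gives the exact order of growth, and allows even a single measurement to be missing.

**Theorem 2.** *Let $m=1$ and $r=d_1<p$.*

*(a) For almost every instance with $n>(p-1)(d-p+1)$, there are at most $C_d\,n^{(p-1)(d-p)}$ wells, where $C_d$ depends only on $d$. If $r=1$ or $p=d$, none of them is bad.*

*(b) Let $r\ge2$ and $p<d$, and let $\mathcal U$ be any nonempty open set of $p$-dimensional subspaces. For a random sample there is $c_0>0$ such that, almost surely for all large $n$, at least $c_0\,n^{(p-1)(d-p)}$ bad wells have $\operatorname{span}[\Gamma_1]\in\mathcal U$ throughout.*

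Additional data therefore multiply the wells, and every $p$-dimensional subspace is eventually approximated by the span of a local minimizer.

The exponent has a geometric explanation. A set of $d-p$ points, which we call *pins*, can prevent the rank of $\Gamma_1$ from rising above $p$. They leave its span $(p-2)(d-p)$ degrees of freedom. Each other point forbids a hypersurface of spans, on which its twist becomes singular. These hypersurfaces cut out order $n^{(p-2)(d-p)}$ cells, most of which are wells. There are order $n^{d-p}$ choices of pins.

For one line the mechanism fails, because the true direction can be added to $\Gamma_1$ without raising any rank $\rho_j$. A second line removes this escape.

**Theorem 3.** *Let $m\ge2$ and $1\le d_k<p<d$ for all $k$.*

*(a) Let $p=2$. Choose disjoint sets $J_1,\dots,J_m$ of $d-1$ points each, none contained in one true cluster. Almost every instance has a bad well in which, for each $i$, the points of $J_i$ put weight only on $\Gamma_i$.*

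*(b) Suppose that $m\ge3$, or that $m=2$ and $d\ge2p-1$. For a random sample there is $c_0>0$ such that, almost surely for all large $n$, there are at least $c_0n^N$ bad wells, where*

$$
N=\begin{cases}
m(d-1),&m\ge p,\\
p(d-p+m-1),&3\le m<p,\\
2(p-1)(d-p+1),&m=2<p.
\end{cases}
$$

In part (a) the subspaces are lines. If each cluster has at least $d/2$ points, its twists almost surely have no common null vector. The hypotheses of Theorem 1 of Wipf et al. (2016) then hold, while Lemma 1 shows that its conclusion fails. Two lines in $\mathbb R^3$ suffice.

Combining Theorems 2 and 3 gives a dichotomy.

**Corollary 2.** *Let $d\ge2p-1$ and $d_k<p$ for all $k$. Almost surely for all large $n$, a random sample has a bad well if and only if $\operatorname{rank}X\ge2$.*

Theorems 1 and 2 also hold under the constraint $w_{11}=\dots=w_{1n}$. Their proofs restrict unchanged to this closed subset of $\mathcal P$. The constrained cost is the ordinary zero-mean Gaussian likelihood of compressed observations, which is the unit-weight version used by Xin and Wipf.

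## 5 Application Example: BRDF Dimensions

The reflectance (BRDF) experiment of Wipf et al. has $d=21$ and $p=5$. Consider generic twists of this size and a single plane. For any four points, the space

$$
T=\bigcap_{j=1}^4\{v:\ A_jv\in\mathbb Ry_j\}
$$

has dimension five. The proof of Theorem 1 shows that $T$ is the span of a bad well once $n\ge79$. It meets the true plane in at most a line, so the posterior mean, which lies in $T$, is wrong for all but at most one point.

By Theorem 2, the total number of bad wells in a random sample grows like $n^{64}$. For four lines, Theorem 3 gives at least order $n^{95}$. These statements concern generic matrices; the physical BRDF matrices have additional structure.

## 6 Conclusions

For generic twists with $d\ge2p-1$, the absence of bad local minima in (1) cannot be extended beyond the rank-one case of Xin and Wipf, however many samples are available.

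Several questions remain. We take $\lambda\to0$ with the data fixed, and do not estimate how often a default initialization enters a well. Our results are thus compatible with the reported empirical success of EM. Our upper bound counts wells, and not shallower minima. We also leave open two subspaces with $p<d<2p-1$, and structured twists such as missing entries.

## Appendix: Proofs

### A.1 Tools

We discard the null set where some $A_j$ has rank below $p$, is not injective on a true subspace, or gives $y_j=0$. Let $P_T$ be the orthogonal projector onto $T$. Put $K_j=\{v:A_jv\in\mathbb Ry_j\}$, which has codimension $p-1$, and

$$
\delta_j(T)=\dim(A_jT+\mathbb Ry_j)=1+\dim T-\dim(T\cap K_j). \tag{3}
$$

We use four facts.

**(F1)** Let a parameter range over a semialgebraic set of dimension $k$. Suppose that, for each parameter value, a semialgebraic condition on $(A_j,x_j)$ has codimension at least $e_j$. Then for almost all data, the parameters satisfying the conditions for all $j\in J$ form a set of dimension at most $k-\sum_Je_j$. This set is empty if the bound is negative. This is the fiber dimension theorem applied to the incidence set (Bochnak et al., 1998). By Fubini's theorem, the parameter set may depend on the data outside $J$.

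**(F2)** On a real variety of dimension $k$, the sign conditions of $n$ polynomials have $O(n^k)$ connected components in total. The constant depends only on the degrees and the ambient dimension (Basu et al., 2005).

The same holds on a $k$-dimensional semialgebraic set of bounded description. Indeed, by quantifier elimination, each of its projections to $k+1$ coordinates satisfies a nonzero polynomial equation of bounded degree. These equations define a variety of dimension $k$ containing the set. Now add the set's defining polynomials to the family.

**(F3)** A family $\mathcal F\subset\{\pm1\}^n$ *strongly shatters* an index set $I$ if it contains $2^{|I|}$ vectors that agree outside $I$. The number of strongly shattered sets is at most $|\mathcal F|$ (Bollobás and Radcliffe, 1995).

**(F4)** Let $C$ be relatively open in a stratum, and suppose that $\mathcal L_0$ has compact sublevel sets on $C$. By continuity of $\mathcal L_0$, the set $C$ is also relatively closed. It is therefore a union of wells.

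Fix a subspace $T$ of dimension $s\ge p-1$ that does not contain the true subspace of point $j$. For $g\ge1$,

$$
\operatorname{codim}\{(A_j,x_j):\delta_j(T)\le p-g\}\ \ge\ 1+g(s+1-p). \tag{4}
$$

Indeed, if $x_j\notin T$, this is a rank condition on a $p\times(s+1)$ matrix, of codimension $g(s+1-p+g)$. The alternative $x_j\in T$ has codimension at least one, and the rank condition then adds $g(s-p+g)$.

For $\Sigma\succeq0$ of rank $\rho$ and $0\ne y\in\operatorname{span}[\Sigma]$, define

$$
\phi(\Sigma,y)=\rho\log(y^\top\Sigma^\dagger y)+\log\operatorname{pdet}\Sigma .
$$

Up to a constant, this is the minimum over $w>0$ of $y^\top(w\Sigma)^\dagger y+\log\operatorname{pdet}(w\Sigma)$. The latter expression tends to infinity as $w\to0$ or $w\to\infty$, uniformly on compact sets of such $\Sigma$. Hence, in compactness arguments, we may first minimize out these scale factors.

Sums of $\phi$ form the objective of Tyler (1987), extended to incomplete data by Frahm and Jaekel (2010). Below, constants in inequalities for the cost may depend on the data, but not on the parameters or the position along a sequence of parameters.

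### A.2 Proofs of Lemma 1 and Corollary 1

Let $C\subset\mathcal P_\rho$. The set $E=\{\theta\in C:\mathcal L_0(\theta)\le\mathcal L_0(\theta_0)+\beta\}$ is compact. Since $\mathcal P_\rho$ is semialgebraic, $C$ is relatively open in it. Choose an open $O\supset E$, with compact closure in $O'$, such that $\overline O\cap\mathcal P_\rho\subset C$ and $\operatorname{rank}\Sigma_j\ge\rho_j$ on $\overline O$.

With $\sigma_{j1}\ge\sigma_{j2}\ge\cdots$ the eigenvalues of $\Sigma_j$,

$$
G_\lambda=\sum_j\Big[\sup_b\big(2b^\top y_j-b^\top(\Sigma_j+\lambda I)b\big)
+\sum_{a\le\rho_j}\log(\sigma_{ja}+\lambda)+\sum_{a>\rho_j}\log(1+\sigma_{ja}/\lambda)\Big].
$$

Let $\theta_k\to\theta\in\overline O$ and $\lambda_k\to0$. The supremum is lower semicontinuous, the middle sum converges, and the last sum is nonnegative. Thus $\liminf G_{\lambda_k}(\theta_k)\ge\mathcal L_0(\theta)$ if $\theta\in\mathcal P_\rho$. Otherwise the supremum or the last sum tends to infinity.

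If the boundary inequality failed along some $\lambda_k\to0$, a limit point would therefore lie in $E\cap\partial O$, which is empty. Comparing the minimizers with each fixed point of $E$, using (2), proves the claim about accumulation points. ∎

For the corollary, the EM bound at the current iterate $\theta'$ is

$$
Q(\theta)=\sum_{i,j}\Big(\operatorname{tr}[M_{ij}(w_{ij}\Gamma_i)^{-1}]+\log|w_{ij}\Gamma_i|\Big),
$$

where the posterior second moments $M_{ij}$ are positive definite. It satisfies $\mathcal L_\lambda(\theta)-\mathcal L_\lambda(\theta')\le Q(\theta)-Q(\theta')$. It is convex in $\{\Gamma_i^{-1}\}$ for fixed weights, and in $\{1/w_{ij}\}$ for fixed matrices.

Segments in these coordinates therefore join consecutive iterates by a path on which $\mathcal L_\lambda\le\mathcal L_\lambda(\theta')$. The normalized path cannot cross $\partial O$. ∎

### A.3 Compactness for One Subspace

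In A.3–A.5 we have $m=1$, and we write $\mathcal S$ and $\Gamma$. For a set $Z$ of $p$-dimensional subspaces, let

$$
C(Z)=\{\theta:\operatorname{span}[\Gamma]\in Z,\ y_j\in\operatorname{span}[\Sigma_j]\text{ for all }j\}.
$$

**Lemma 2.** *Fix the data of a set $J$ of pins, and a semialgebraic set $Z_0$ of $p$-dimensional subspaces, none containing $\mathcal S$. For almost all remaining data, the following holds. Suppose that $Z\subset Z_0$ is compact and that, for every $T\in Z$:*

1. *for $j\in J$, we have $y_j\in A_jT$ and $\dim A_jT=\rho_j$, independently of $T$;*
2. *for $j\notin J$, we have $\delta_j(T)=p$.*

*If $n-|J|>p(\dim Z_0+p-1)+\sum_J(\rho_j-1)$, then $\mathcal L_0$ has compact sublevel sets on $C(Z)$.*

*Proof.* Put $e=\dim Z_0+p-1$, the dimension of the set of pairs $H\subset T$ with $T\in Z_0$ and $\dim H=p-1$. Call $j\notin J$ *exceptional* for such a pair if $A_j|_T$ is singular or $y_j\in A_jH$. By (F1) and (4), every pair has at most $e$ exceptional points. By condition 2, all $A_j|_T$ with $j\notin J$ are invertible on $C(Z)$.

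Take a sequence in $C(Z)$ with $\mathcal L_0$ bounded above. Write $\Gamma=R\operatorname{diag}(\mu)R^\top$, where $R$ has $p$ orthonormal columns and $1\ge\mu_1\ge\dots\ge\mu_p=\gamma>0$. Note that $\mu_1\ge1/p$. Pass to a subsequence on which $R$ converges. Let $T\in Z$ be the span of the limit, and $H$ the span of its first $p-1$ columns.

For $j\notin J$, put $B=A_jR$ and $z=B^{-1}y_j$. Then

$$
\phi_j:=\phi(A_j\Gamma A_j^\top,y_j)=p\log\sum_a\frac{z_a^2}{\mu_a}+\sum_a\log\mu_a+\log(\det B)^2 .
$$

If $j$ is not exceptional, then $\det B$ and $z_p$ have nonzero limits. Hence

$$
\phi_j\ge\log(1/\gamma)-O(1).
$$

For every $j\notin J$, condition 2 and compactness bound $(\det B)^2(1+\|z\|^2)=\det(BB^\top+y_jy_j^\top)$ away from zero. Also $\|z\|\ge\|y_j\|/\|A_j\|$. So even exceptional points satisfy

$$
\phi_j\ge(p-1)\log\|z\|^2-(p-1)\log(1/\gamma)-O(1). \tag{5}
$$

For a pin, the nonzero eigenvalues of $A_j\Gamma A_j^\top$ lie between constant multiples of $\gamma$ and of $1$. The quadratic form is at least $\|y_j\|^2$ divided by the largest eigenvalue. Thus $\phi_j\ge-(\rho_j-1)\log(1/\gamma)-O(1)$.

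On summing, the coefficient of $\log(1/\gamma)$ is at least $n-|J|-pe-\sum_J(\rho_j-1)>0$. So $\gamma$ stays away from zero. Then (5) bounds each $\|z\|$, which keeps each $\det B$ away from zero. The weights are confined as explained in A.1, and a subsequence converges in $C(Z)$. ∎

### A.4 Proof of Theorem 1

**Construction.** We enclose the desired span between spaces $V\subset U$. Start with $V=0$ and $U=\mathbb R^d$. While $\dim V<p-1$, take an unused point $j$ and form

$$
Y=V+(K_j\cap U).
$$

If $\dim Y\ge p$, replace $U$ by $Y$, a *shrinking* step. Otherwise replace $V$ by $Y$, a *growing* step. Let $J$ be the set of points used.

Since $d\ge2p-1$, the first step sets $U=K_j$. Since $\dim A_j\mathcal S\ge2$, we have $\mathcal S\not\subset U$ from then on. Thus at each step, almost surely, $x_j\notin V$, the map $A_j$ is injective on $V+\mathbb Rx_j$, and $A_jU=\mathbb R^p$.

Put $a=p-1-\dim V$ and $b=\dim U-p+1$. It follows that $K_j\cap V=0$ and $\dim(K_j\cap U)=b$. The procedure therefore runs Euclid's algorithm:

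$$
(a,b)\mapsto(a,b-a)\ \text{ if }b>a,\qquad (a,b)\mapsto(a-b,b)\ \text{ otherwise}.
$$

The first $q$ steps shrink and leave $b\le a=p-1$. Every further step except the last lowers $\max(a,b)$, so there are at most $p-1$ of them. The last step grows.

Let $V_*,U_*$ be the final spaces, and put

$$
Z=\{T:\ V_*\subset T\subset U_*,\ \dim T=p\}.
$$

This is a projective space of dimension at most $p-2$.

**The hypotheses of Lemma 2.** Fix $T\in Z$. In discussing a step, $V,U,b$ denote the values just before it.

At a growing step, $K_j\cap U\subset T\subset U$. Since $A_jU=\mathbb R^p$, we get $y_j\in A_jT$. By (3), $\rho_j=p+1-b\ge2$.

At a shrinking step, $A_jV\subset A_jT\subset A_jV\oplus\mathbb Ry_j$. We claim that the second inclusion is an equality, so that $y_j\in A_jT$ and $\rho_j=\dim V+1$. Let $Y_0=Y\cap A_j^{-1}(A_jV)$, a hyperplane of $Y$. We show by induction that no space formed at a later step lies in $Y_0$.

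At a later step $l$, the upper space $U'\subset Y$ is not contained in $Y_0$. So $H=U'\cap Y_0$ is a hyperplane of $U'$. It has dimension at least $p-1$ and does not contain $\mathcal S$. Almost surely $\delta_l(H)=\delta_l(U')=p$, and (3) gives $K_l\cap U'\not\subset H$. This completes the induction. In particular $V_*\not\subset Y_0$, which proves the claim.

For $j\notin J$, almost surely $\delta_j(V_*)=p$, which gives condition 2. Finally, the first $q$ pins have $\rho_j=1$, so

$$
|J|+p(\dim Z+p-1)+\sum_J(\rho_j-1)\le q+(p-1)+p(2p-3)+(p-1)^2<n.
$$

Lemma 2 applies with $Z_0=Z$. Moreover $C(Z)$ is nonempty, since for a fixed $T\in Z$ all $A_j|_T$ with $j\notin J$ are almost surely invertible.

**$C(Z)$ is a whole stratum.** Let $T'$ be the span at any point of the stratum containing $C(Z)$. The points outside $J$ force $\dim T'\ge p$. Suppose inductively that $V\subset T'\subset U$ before step $j$.

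At a shrinking step, the value of $\rho_j$ forces $A_jT'=A_jV\oplus\mathbb Ry_j$. Hence $T'\subset Y$. At a growing step, (3) reads

$$
p+1-b=1+\dim T'-\dim(T'\cap K_j),
$$

while $\dim(T'\cap K_j)\le b$. This forces $\dim T'=p$ and $Y\subset T'$. Therefore $T'\in Z$.

By (F4), $C(Z)$ contains a well. It is bad because $p>d_1$. The points with $\rho_j=1$ are exactly the first $q$ used, so different choices of this set give different wells. ∎

### A.5 Proof of Theorem 2

**Upper bound.** In a given well, choose a point where $T=\operatorname{span}[\Gamma]$ has the largest dimension $s$. Suppose that $A_jv\in A_jT$ for all $j$. Adding positive multiples of $vv^\top$ to $\Gamma$ and renormalizing stays in the well, so $v\in T$. With $g_j=p-\rho_j$, this gives

$$
\sum_jg_j\ge d-s. \tag{6}
$$

If $r=1$, it also gives $\mathcal S\subset T$. There are three cases.

*Case 1: $\mathcal S\subset T$.* The matrices $\Gamma\propto P_{\mathcal S}+\epsilon P_T$, with unit weights, belong to the well for $\epsilon>0$. As $\epsilon\to0$ their cost is $\mathcal L_0=\sum_j(\rho_j-r)\log\epsilon+O(1)$. Since $\mathcal L_0$ is bounded below on a well, all $\rho_j=r$. The well then also contains the point $\epsilon=0$. So there is at most one such well, and it is not bad.

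*Case 2: $\mathcal S\not\subset T$ and $s<p$.* Enlarge $T$ to a space $H\not\supset\mathcal S$ of dimension $p-1$. Then $\delta_j(H)<p$ for every $j$. By (F1) and (4), this is impossible when $n>(p-1)(d-p+1)$.

These two cases settle $r=1$ and $p=d$.

*Case 3: $\mathcal S\not\subset T$ and $s\ge p$.* Let $J=\{j:g_j\ge1\}$. Consider all $s$-dimensional spaces not containing $\mathcal S$ that satisfy $\delta_j\le p-g_j$ for $j\in J$. By (F1), (4) and (6), they form a set of dimension

$$
k\le s(d-s)-|J|-(s+1-p)(d-s)=(p-1)(d-s)-|J|.
$$

In particular $|J|\le d^2$. Partition this set according to the signs of all minors of $A_jP_T$ and $[A_jP_T,y_j]$, for all $j$. By (F2) there are $O(n^k)$ connected pieces.

On each piece, the ranks and the conditions $y_j\in A_jT$ are constant, so the piece accounts for at most one well. For each size $|J|$ there are $O(n^{|J|})$ choices of $(s,J,g)$. The total is $O(n^{(p-1)(d-p)})$.

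**Lower bound.** Put $c=d-p$ and $D=c(p-2)\ge1$. Shrink $\mathcal U$ so that none of its members contains $\mathcal S$. Choose $T^0\in\mathcal U$ and an orthonormal basis $\ell^0_1,\dots,\ell^0_c$ of its orthogonal complement. For independent vectors $\ell=(\ell_1,\dots,\ell_c)$, write $T(\ell)$ for their orthogonal complement.

*Step 1: pins.* For each $a\le c$, choose a nonzero $x_a\in\mathcal S$ orthogonal to $\ell_a^0$. This is possible because $r\ge2$. Let $A_a$ have first row $(\ell_a^0)^\top$ and generic other rows. Then $\ell_a^0\in K_a^\perp$ and $\dim A_aT^0=p-1$.

For data in small neighborhoods $\mathcal N_1,\dots,\mathcal N_c$ of these reference pairs, and a small fixed $\eta>0$, define

$$
M=\{\ell:\ \ell_a\in K_a^\perp,\ \|\ell_a\|=1,\ \|\ell_a-\ell_a^0\|\le\eta\text{ for all }a\}.
$$

This is a product of spherical caps, of dimension $D$. By continuity, throughout $M$ the $\ell_a$ are independent, $T(\ell)\in\mathcal U$, and $\dim A_aT(\ell)\ge p-1$.

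Write $\ell_a=A_a^\top\nu_a$ with $\nu_a\perp y_a$. Then $A_aT(\ell)=\nu_a^\perp$, which contains $y_a$. Thus condition 1 of Lemma 2 holds with $\rho_a=p-1$. The same identity shows that $T(\ell)$ determines $\ell\in M$.

*Step 2: transversal crossings.* For any other point put $f_j(\ell)=\det[\ell_1,\dots,\ell_c,A_j^\top]$. It vanishes exactly when $A_j|_{T(\ell)}$ is singular.

Given $a\le c$ and a unit vector $v\in T^0$, consider the matrix whose rows are $\ell_a^0$ and an orthonormal basis of $T^0\cap v^\perp$. Its function $f$ vanishes at $\ell^0$, with differential $\dot\ell\mapsto\pm v^\top\dot\ell_a$. For the reference pins we have $K_a^\perp\cap(T^0)^\perp=\mathbb R\ell_a^0$. So these differentials span the cotangent space of $M$ at $\ell^0$.

Choose $D$ such matrices with independent differentials, pair them with nonzero points of $\mathcal S$, and take neighborhoods $\mathcal N_{c+1},\dots,\mathcal N_{c+D}$. If all neighborhoods are small, the implicit function theorem applies to every choice of one pair from each. It gives an interior point of $M$ at which the $D$ functions vanish with independent differentials.

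By rescaling the reference points, we may take the neighborhoods disjoint. By the strong law, there is $\alpha>0$ such that each eventually contains at least $\alpha n$ sample points.

*Step 3: counting cells.* Fix a set $J$ with one pin from each of $\mathcal N_1,\dots,\mathcal N_c$. By (F1), at most $D$ of the $f_j$ with $j\notin J$ vanish at any point of $M$.

Let $\mathcal F$ be the set of their sign vectors on $M$ that have no zero entry. At a crossing from Step 2 no other function vanishes, so the $D$ indices of that crossing are strongly shattered. By (F3),

$$
|\mathcal F|\ge(\alpha n)^D.
$$

For $\sigma\in\mathcal F$, let $M_\sigma=\{\ell\in M:\sigma_jf_j(\ell)\ge0\text{ for all }j\notin J\}$. Discard $\sigma$ if $M_\sigma$ meets $\partial M$ or one of the sets

$$
H_j=\{\ell\in M:\delta_j(T(\ell))<p\},\qquad j\notin J.
$$

We have $\dim\partial M=D-1$, and $\dim H_j\le D-2$ by (F1) and (4). By (F2), these sets together realize $O(n^{D-1})$ sign vectors, zeros allowed. The constant depends only on $d$. Each such vector has at most $D$ zeros, so it causes at most $2^D$ discards. For large $n$, at least $(\alpha n)^D/2$ vectors remain.

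*Step 4: the remaining cells contain wells.* For a remaining $\sigma$, apply Lemma 2 with $Z_0=T(M)$ and $Z=T(M_\sigma)$. The spans occurring in $C(Z)$ are exactly the $T(\ell)$ for which $\ell\in M$ has sign vector $\sigma$. All such $\ell$ are interior to $M$.

To prove relative openness, take a point $\theta'$ of the same stratum close to a point of $C(Z)$. For each pin, $A_a\Gamma'A_a^\top$ has a null vector $\nu_a'$ close to $\nu_a$ and orthogonal to $y_a$. Normalizing the vectors $A_a^\top\nu_a'$ gives $\ell'\in M$ close to $\ell$, with $\Gamma'\ell'_a=0$. The other points force $\operatorname{rank}\Gamma'\ge p$. Hence $\operatorname{span}[\Gamma']=T(\ell')$, and $\theta'\in C(Z)$.

By (F4), $C(Z)$ contains a well, which is bad since $p>r$. Distinct pairs $(J,\sigma)$ give disjoint sets. The number of bad wells is therefore at least $(\alpha n)^{c+D}/2$, and $c+D=(p-1)(d-p)$. ∎

### A.6 Proof of Theorem 3

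We use configurations $\tau=(T_1,\dots,T_m)$ of the following dimensions.

- **Case I**, $m\ge p$: all $T_i$ are lines.
- **Case II**, $3\le m<p$: $T_1$ has dimension $s=p-m+1$, and the others are lines.
- **Case III**, $m=2<p$: both have dimension $s=p-1$. Here $d\ge2s+1$.

Write $V_F=\sum_{i\in F}T_i$. Each pin $j\in J$ has a set $F_j$ with $\dim V_{F_j}<p$. We require the following.

**(R1)** The sum $V_F$ is direct if $|F|\le p$, and contains no true subspace if $|F|<p$. No $T_i$ lies in a true subspace.

**(R2)** For each pin, $A_j$ is injective on $V_{F_j}$, and $y_j=\sum_{i\in F_j}A_jz_{ij}$ with $0\ne z_{ij}\in T_i$. Also $A_jT_i\not\subset A_jV_{F_j}$ for $i\notin F_j$.

**(R3)** The configuration $\tau$ is an isolated solution of the equations $y_j\in A_jV_{F_j}$, $j\in J$.

**(R4)** In Case III, each $T_i$ has $s(d-s)$ pins with $F_j=\{i\}$, and any $s$ of their vectors $z_{ij}$ are independent.

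Rigidity of similar incidence systems was used for dictionary learning by Sitharam et al. (2014).

**Lemma 3.** *Fix $\tau$ and pins satisfying (R1)–(R4). In Case II assume $n>s|J|+s$. Let $C$ consist of the parameters for which $\operatorname{span}[\Gamma_i]=T_i$, the weights of each pin have support $F_j$, and $\Sigma_j\succ0$ for $j\notin J$. For almost all remaining data, $C$ is a nonempty union of bad wells.*

*Proof.* Since $\dim\sum_iT_i\ge p$, the set $C$ is almost surely nonempty. It lies in one stratum. By (F4), it suffices to prove relative openness and compactness of sublevel sets.

*Openness.* Let $\theta'$ be a nearby point of the stratum. Choose subspaces $T_i'\subset\operatorname{span}[\Gamma_i']$ close to $T_i$, for example $\Gamma_i'T_i$. For each pin, $A_jV'_{F_j}$ lies in $\operatorname{span}[\Sigma_j']$ and has the same dimension, so it contains $y_j$. By (R3), $T_i'=T_i$.

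If some $\operatorname{span}[\Gamma_i']$ were larger than $T_i$, moving $T_i$ inside it would contradict (R3) in the same way. Finally, (R2) forces the weights of each pin to vanish outside $F_j$. Thus $\theta'\in C$.

*Two estimates.* By (R2), the cost of a pin is a constant plus

$$
\sum_{i\in F_j}\Big(z_{ij}^\top(w_{ij}\Gamma_i)^\dagger z_{ij}+\log\operatorname{pdet}(w_{ij}\Gamma_i)\Big). \tag{7}
$$

We also need a quantitative form of the existence criterion of Kent and Tyler (1988). Let $z_1,\dots,z_h\in\mathbb R^s$, with $h\ge s$ and any $s$ of them independent. If $\Gamma\succ0$ has unit trace and smallest eigenvalue $\gamma$, then

$$
\sum_{j=1}^h\phi(\Gamma,z_j)\ge(h-s)\log(1/\gamma)-O(1). \tag{8}
$$

To see this, let $t_a=\log(\mu_a/\mu_{a+1})$ for the decreasing eigenvalues $\mu_a$. All but at most $a$ of the $z_j$ are at least a fixed distance from the span of the top $a$ eigenvectors. So, up to a constant, the sum is at least

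$$
\sum_{a<s}[s(h-a)-h(s-a)]t_a=(h-s)\sum_{a<s}at_a,
$$

which gives (8).

*Compactness in Case I.* The $\Gamma_i$ are fixed, and (7) has compact sublevel sets in the weights of a pin. Let $v_i$ span $T_i$. For $j\notin J$, (R1) implies that almost surely any $p$ of $A_jv_1,\dots,A_jv_m,y_j$ are independent.

Order the weights of this point as $w_{(1)}\ge w_{(2)}\ge\cdots$. Let $b$ be a unit normal to the $p-1$ vectors $A_jv_i$ with the largest weights. For some $c_1>0$,

$$
y_j^\top\Sigma_j^{-1}y_j\ge\frac{(b^\top y_j)^2}{b^\top\Sigma_jb}\ge\frac{c_1}{w_{(p)}},
\qquad |\Sigma_j|\ge c_1w_{(1)}w_{(p)}^{p-1}.
$$

The cost of the point is thus bounded below. An upper bound on it keeps $w_{(p)}$ away from zero and $w_{(1)}$ bounded.

*Compactness in Case II.* The space $V=\sum_iT_i$ has dimension $p$. For $j\notin J$, almost surely $x_j\notin V$, so $(A_j|_V)^{-1}y_j$ has a density on $V$. Its components $z_{ij}$ are nonzero, and any $s$ of the $z_{1j}$ are independent. Formula (7) applies to these points with $F_j=\{1,\dots,m\}$.

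Among the matrices, only $\Gamma_1$ varies. Let $\gamma$ be its smallest nonzero eigenvalue. Each pin contributes at least $-(s-1)\log(1/\gamma)-O(1)$. By (8),

$$
\mathcal L_0\ge(n-s|J|-s)\log(1/\gamma)-O(1).
$$

This confines $\Gamma_1$, and (7) then confines the weights.

*Compactness in Case III.* Let $\gamma_i$ be the smallest nonzero eigenvalue of $\Gamma_i$, and put $\Lambda=-\log(\gamma_1\gamma_2)$. By (R4) and (8), the pins contribute at least $s^2\Lambda-O(1)$. We show that the other points cannot cancel this.

For $j\notin J$ and $t>0$, put

$$
\psi_j(\Gamma_1,\Gamma_2,t)=\phi\big(A_j(\Gamma_1+t\Gamma_2)A_j^\top,\ y_j/\|y_j\|\big).
$$

Almost surely $A_jT_1$ and $A_jT_2$ are distinct hyperplanes avoiding $y_j$. For $t\le1$, testing against the normal to $A_jT_1$ bounds the quadratic form below by a multiple of $1/t$. The determinant is at least a multiple of $te^{-p\Lambda}$. By symmetry and the scale invariance of $\phi$,

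$$
\psi_j\ge s|\log t|-p\Lambda-O(1)\qquad\text{for all }t>0. \tag{9}
$$

Take integers $h_i\ge1$ with $4^{-h_i}\le\gamma_i\le4^{1-h_i}$, and put $h=h_1+h_2$. The square roots of such matrices $\Gamma_i$ have a $2^{-h_i-1}$-net in operator norm of size $O(2^{h_is(s+1)/2})$. Replacing $\Gamma_i$ by the square of its net point changes it by a factor of at most four in the semidefinite order. This changes $\psi_j$ by $O(1)$, as does rounding $t$ to a power of four.

If $|\log_4t|\ge2h$, then (9) gives $\psi_j\ge-O(1)$. Hence, at the corresponding net pair $(\Gamma_1',\Gamma_2')$,

$$
\sup_te^{-\psi_j/2}\le O(1)\,R_j,\qquad R_j=1+\sum_{|k|\le2h}e^{-\psi_j(\Gamma_1',\Gamma_2',4^k)/2}.
$$

Fix the points $x_j\notin T_1+T_2$. To prove an almost-everywhere statement, we may give $A_j|_{T_1+T_2}$ and $y_j$ independent standard Gaussian laws. Conditionally on $A_j|_{T_1+T_2}$, the function $e^{-\psi_j/2}$ is an angular Gaussian density relative to the uniform law on the sphere. It therefore has mean one, and $\mathbb ER_j=4h+2$.

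Since $s\ge2$, we can choose $\kappa$ with $s(s+1)/2<\kappa<s^2$. By independence,

$$
\mathbb E\sum_{h_1,h_2}2^{-\kappa h}\sum_{\text{net pairs}}\ \prod_{j\notin J}R_j<\infty .
$$

The sum is thus almost surely finite. This gives $\sum_{j\notin J}\inf_t\psi_j\ge-\kappa\Lambda-O(1)$, and so

$$
\mathcal L_0\ge(s^2-\kappa)\Lambda-O(1).
$$

This confines the $\Gamma_i$. Then (9) confines the weight ratios, and the remaining scales are confined as in A.1. ∎

**Proof of part (a).** Here each $K_j$ is a hyperplane whose normal lies in the row space of $A_j$. For $j\in J_i$, this two-dimensional row space almost surely meets the span of the other $d-2$ normals only in zero. Hence $T_i=\bigcap_{j\in J_i}K_j$ is a line, and $A_jT_i=\mathbb Ry_j$ for $j\in J_i$.

For each $k$, some $j\in J_i$ has $x_j\notin\mathcal S_k$. Almost surely $\mathcal S_k\not\subset K_j$ for this point, so $T_i\ne\mathcal S_k$. For $j\notin J_i$, it follows that almost surely $T_i\not\subset K_j$. In particular the $T_i$ are distinct.

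Conditions (R1)–(R3) now hold with $F_j=\{i\}$ for $j\in J_i$, and Case I of Lemma 3 applies. ∎

**Proof of part (b).** Choose independent vectors $x,x'$ in the union of the true subspaces. A generic configuration $\tau$ satisfies (R1). Moreover, whenever $\dim V_F=p-1$, the vectors $x,x'$ are independent modulo $V_F$, and neither lies in any $V_F+T_i$. We construct $N$ reference pins whose equations have an invertible Jacobian at $\tau$.

Take $F$ with $\dim V_F=p-1$, and vectors $\xi\in\{x,x'\}$, $v\in V_F$ and $0\ne\ell\perp V_F+\mathbb R\xi$. Let $A$ have first row $\ell^\top$. Choose its remaining rows to be injective on $V_F$ and to annihilate $\xi-v$. Then $A\xi=Av$, and the pin $(A,\xi)$ satisfies (R2) for generic $v$ and $\ell$.

This pin imposes one equation: the determinant of $A$ on $V_F+\mathbb R\xi$ vanishes. Expanding along the first row, its differential is a nonzero multiple of

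$$
\dot\tau\mapsto\ell^\top\dot V_F(v),\qquad\dot V_F\in\operatorname{Hom}(V_F,\mathbb R^d/V_F).
$$

As $\xi$ takes both values, the admissible $\ell$ span $V_F^\perp$. So the common kernel of these functionals consists of the variations that fix every such $V_F$ to first order. Equivalently, each $T_i$ moves within the intersection of those $V_F$ with $i\in F$. Select pins whose functionals form a basis of the span of all these functionals.

In Cases I and III that intersection is $T_i$, so the kernel is zero. We obtain $m(d-1)$ and $2s(d-s)$ pins, respectively. In Case III, a small perturbation of the vectors $v$ ensures (R4).

In Case II the intersection is $T_1$ for $i=1$. For $i\ge2$ it is $T_1+T_i$; this uses $m\ge3$. With $F'=\{2,\dots,m\}$, the kernel is therefore $\operatorname{Hom}(V_{F'},T_1)$, of dimension $s(m-1)$.

Add $m-1$ pins $(A,x)$ with set $F'$. Choose each $A$ invertible on $\sum_iT_i$ with $Ax=Av$, where $v$ runs through a generic basis of $V_{F'}$. Each pin satisfies (R2) and imposes $s$ equations, which read $\Delta v=0$ for $\Delta$ in the kernel. The Jacobian is now square and invertible. The number of pins is

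$$
s(d-s)+(m-1)(d-1)-s(m-1)+(m-1)=p(d-s)=N.
$$

In every case, the implicit function theorem gives neighborhoods of the $N$ reference pins with the following property: any choice of one pair from each has a nearby solution satisfying (R1)–(R4). Rescaling the reference points makes these neighborhoods disjoint.

By the strong law, each neighborhood eventually contains at least $\alpha n$ sample points, for some $\alpha>0$. Almost surely, Lemma 3 applies to all the resulting choices of pins, of which there are at least $(\alpha n)^N$. Their wells are distinct, because the pins are exactly the points with $\rho_j<p$. ∎
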